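# A Best-case Analysis of Cyclic Dual Coordinate Descent for Linear SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual coordinate descent for linear support vector machines (SVM) runs much faster when the instances are permuted at every pass. Existing theory explains this by a worst-case example. We ask the opposite question: how fast can a fixed order be if both the data and the order are as favorable as possible? For L2-loss SVM with penalty $C$ and $m\gg n\log m$ unit-length support vectors in $R^n$, the answer is $(1+o(1))\,C^2m^2/(\pi^2(1+2C)n^2)$ passes per factor $e$ of error reduction. Fresh permutations need at most $\max(2,1+2C)$. The best case consists of copies of the known worst-case example. The result follows from a spectral lower bound for the Gauss–Seidel method that holds for every positive definite matrix and every order.

## 1. Introduction

Given nonzero instances $x_i\in R^n$ with labels $y_i=\pm1$, $i=1,\dots,l$, a linear SVM is often trained through the dual problem

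$$\min_\alpha\ f(\alpha)=\tfrac12\alpha^T\bar Q\alpha-\mathbf 1^T\alpha\quad\text{subject to}\quad 0\le\alpha_i\le U.\tag{1}$$

Here $\bar Q=Q+\delta I$, $Q_{ij}=z_i^Tz_j$ and $z_i=y_ix_i$. For a penalty $C>0$, L1-SVM has $(U,\delta)=(C,0)$ and L2-SVM has $(U,\delta)=(\infty,1/(2C))$. The model is $w=\sum_i\alpha_iz_i$.

Hsieh et al. (2008) solve (1) by the updates

$$\alpha_i\leftarrow\min\big(\max(\alpha_i-\nabla_if(\alpha)/\bar Q_{ii},\,0),\,U\big).\tag{2}$$

A *pass* applies (2) once to every index. They prove that the iterate $\alpha^k$ after $k$ passes converges to an optimum, and that for some $\mu<1$ and $k_0$,

$$f(\alpha^{k+1})-f^*\le\mu\,(f(\alpha^k)-f^*),\quad\forall k\ge k_0.\tag{3}$$

They also report a large gain from drawing a new order at each pass, larger than the gain for primal coordinate descent.

Later work explains part of this observation. Sun and Ye (2021) show that, on a matrix with equal off-diagonal entries, a fixed order is slower than random sampling by a factor quadratic in the dimension. Lee and Wright (2019) show that permutations repair this example. Very recently, Li and Sun (2026) proved that permutations match random sampling on smooth strongly convex problems. However, the bad example corresponds to a training set of identical instances, and on other matrices a fixed order beats sampling (Gürbüzbalaban et al., 2017). One may therefore hope that ordinary data can be sorted once into a good order and then read sequentially.

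In this paper, we show that *if support vectors greatly outnumber features, then no data set has a good fixed order for L2-SVM*. We find the best possible rate, including its leading constant. For high-dimensional data, we identify the property of the spectrum that rules out a good order. To our knowledge, these are the first lower bounds of this size that hold for arbitrary data and arbitrary orders.

Section 2 gives the main bound. Section 3 treats local permutations, shrinking, step sizes and the initial point. Section 4 discusses related results. Section 5 shows by examples that the bound is sharp. Proofs are in the appendix.

## 2. A Lower Bound for Every Order

For a fixed order $\sigma$, define

$$\mu(\sigma)=\sup_{\alpha^0}\ \limsup_{k\to\infty}\,(f(\alpha^k)-f^*)^{1/k},\qquad T(\sigma)=\frac1{1-\mu(\sigma)}.$$

Any $\mu$ that satisfies (3) for all initial points is at least $\mu(\sigma)$. Up to an additive error of one, $T(\sigma)$ is the asymptotic number of passes per factor $e$.

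Let $\alpha^*$ be optimal, and put

$$F=\{i:0<\alpha_i^*<U\},\qquad m=|F|,\qquad A=\bar Q_{FF}.$$

For L2-SVM, $F$ is the set of support vectors. We assume $m\ge2$. We call (1) *regular* if $A\succ0$ and $\nabla_if(\alpha^*)\ne0$ for all $i\notin F$.

**Lemma 1** *For any data set, L2-SVM is regular for all but finitely many $C$. A regular problem has a level set $\Omega=\{\alpha\text{ feasible}:f(\alpha)\le f^*+\epsilon\}$, $\epsilon>0$, on which (2) returns $\alpha_i^*$ if $i\notin F$ and is not truncated if $i\in F$. Every run with a fixed order enters $\Omega$.*

Call $\alpha\in\Omega$ *local* if it equals $\alpha^*$ outside $F$. Every run eventually becomes local and stays so. At local points, the error $v=\alpha_F-\alpha_F^*$ satisfies $f-f^*=v^TAv/2$, and every sufficiently small $v$ is possible.

List $F$ in the order $\sigma$, and let $\Delta$ be the diagonal part of $A$. For a Hermitian matrix $B$, define

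$$S(B)_{ij}=\operatorname{sign}(i-j)\,B_{ij},$$

and write $S=S(A)$. The lower triangle of $A$ is $M=(A+\Delta+S)/2$. A pass is the Gauss–Seidel step $v^+=Gv$ with $G=I-M^{-1}A$, so $\mu(\sigma)$ is the squared spectral radius of $G$. The step can be written as

$$(\Delta+S)(v-v^+)=A(v+v^+).\tag{4}$$

Put

$$H=A^{-1/2}\Delta A^{-1/2},\qquad K=A^{-1/2}SA^{-1/2},\qquad W=H+K.$$

In the variable $u=A^{1/2}v$, (4) becomes $u^+=(W+I)^{-1}(W-I)u$. Hence the eigenvalues of $G$ are $t=(\zeta-1)/(\zeta+1)$, where $\zeta$ runs over those of $W$. If $Gv=tv$ with $v\neq0$, then

$$\frac1{1-|t|^2}=\frac{|\zeta+1|^2}{4\operatorname{Re}\zeta}=\frac{(v^*Av+v^*\Delta v)^2+|v^*Sv|^2}{4\,(v^*Av)(v^*\Delta v)}.\tag{5}$$

The order affects only the signs in $S$, and a good order would have to make these signs cancel. Our key lemma says that low rank prevents this. We write $\iota=\sqrt{-1}$.

**Lemma 2** *Let $B\succeq0$ have rank at most $r$, where $r\ge1$. Let $j\ge1$ and*

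$$0<s<\frac{\operatorname{tr}B}{\pi(r+j-1)}-\max_iB_{ii}.$$

*Then $\ker B$ contains a $j$-dimensional complex subspace on which $v^*\iota S(B)v\ge s\|v\|^2$.*

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $A$. Define

$$\kappa=\frac{\max_iA_{ii}}{\lambda_m},\qquad L=\lceil\log_2m\rceil,\qquad \Gamma_j=\max_{1\le r<m}\frac{\lambda_1+\dots+\lambda_r}{(r+j-1)\,\lambda_{r+1}}.$$

Thus $\Gamma=\Gamma_1$ compares the average of the leading eigenvalues with the next one. None of these numbers depends on the order.

**Theorem 1** *For every regular problem (1) and every order $\sigma$, we have $T(\sigma)\ge T_1$, where*

$$T_j=\kappa\,\max\Big(\frac{\Gamma_j}{2\pi\kappa}-\frac L2-1,\ 0\Big)^2.$$

*More generally, for any real $A\succ0$ with $T_j>0$, at least $2j$ eigenvalues of $G$ satisfy $|t|^2\ge1-1/T_j$.*

For comparison, a freshly permuted pass from a local point multiplies the expected value of $f-f^*$ by at most $1-\min(1/\kappa,1/2)$ (Li & Sun, 2026, Corollary 3.7). So when $\Gamma\gg\kappa L$, every fixed order is slower by a factor of order at least $(\Gamma/\kappa)^2$.

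For L2-SVM with $m>n$, we have $\lambda_{n+1}=\lambda_m=1/(2C)$. Taking $r=n$ gives

$$\kappa=1+2C\max_{i\in F}\|x_i\|^2,\qquad\Gamma\ge1+\frac{2C}n\sum_{i\in F}\|x_i\|^2.$$

**Corollary 1** *Fix $C$ and let $m/(n\log m)\to\infty$. Uniformly over regular L2-SVM problems with $m$ unit-length support vectors in $R^n$, and over all orders,*

$$T(\sigma)\ge(1-o(1))\,\frac{C^2}{\pi^2(1+2C)}\Big(\frac mn\Big)^2.\tag{6}$$

For example, take $C=1$, $m=10^6$ and $n=100$. Theorem 1 gives $T(\sigma)>3.3\times10^6$ for all such data and all orders. The corresponding number for fresh permutations is at most 3.

Theorem 1 does not require a small $n$. Suppose the Gram matrix of the support vectors has norm $\tau$ apart from an appended bias feature equal to one. Then $\lambda_1\ge m$ and $\lambda_2\le\tau+\delta$, so $\Gamma\ge m/(\tau+\delta)$ in any dimension.

## 3. Implementation Issues

### 3.1. Local Permutation of Sub-problems

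When data are read sequentially, it is convenient to permute only nearby instances. The next result limits the benefit. It also shows that the slowdown can start at the first pass.

**Theorem 2** *Let (1) be regular with $T_1>0$, and let $\sigma$ be any order. There is an $\alpha^0\ne\alpha^*$ with the following property. If each pass places every instance within $p$ positions of its place in $\sigma$, then*

$$f(\alpha^k)-f^*\ge\Big(1-\frac{(1+4p)^2\,k}{T_1}\Big)\big(f(\alpha^0)-f^*\big),\quad\forall k.$$

*The orders may be random or chosen adaptively.*

In the setting of Corollary 1, instances must therefore move by $\Omega(m/n)$ positions before a bounded number of passes can be guaranteed to halve the error.

### 3.2. Shrinking, Reversal and Step Sizes

Shrinking removes only variables that are at a bound. These do not move in a local run, so Theorems 1 and 2 are unaffected.

Reversing the order replaces $W$ by $W^T$. Let $\tilde G=(W+I)^{-1}(W-I)$. A forward and a backward pass together apply $\tilde G^T\tilde G$ to $u$. The rate per pass is then $\|\tilde G\|^2\ge\mu(\sigma)$, so alternating directions does not help.

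One may also multiply the $i$th step by a fixed $\omega_i\in(0,2)$, as in successive overrelaxation (Mangasarian & Musicant, 1999). Near $\alpha^*$, this replaces $\Delta_{ii}$ in (4) by $(2/\omega_i-1)\Delta_{ii}$. The matrix $K$ is unchanged, and $\tilde G$ remains a contraction. Suppose $T_1>0$. By (7) in the appendix, $\|W+I\|\ge\|K\|\ge2\sqrt{\kappa T_1}$. As $I-\tilde G=2(W+I)^{-1}$, some unit vector $u$ has $\|u-\tilde Gu\|\le1/\sqrt{\kappa T_1}$. Hence

$$\|\tilde G^ku\|\ge1-k/\sqrt{\kappa T_1}.$$

In the setting of Corollary 1, even the best fixed step sizes need $\Omega(m/n)$ passes to halve the error from some initial point.

### 3.3. The Initial Point

The definition of $\mu(\sigma)$ takes a supremum over $\alpha^0$, whereas implementations start from zero. Moreover, users care about $w$ rather than $\alpha$. For generic data, neither point changes the rate.

**Theorem 3** *Fix $l$, $n$ and the labels. For almost every $(x_1,\dots,x_l,C)$, L2-SVM is regular, and if $m\ge2$, then for every order the run from $\alpha^0=0$ satisfies*

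$$\limsup_k\,(f(\alpha^k)-f^*)^{1/k}=\limsup_k\|w^k-w^*\|^{2/k}=\mu(\sigma).$$

*For $n\ge2$, the same holds for almost every choice of unit vectors $x_i$ and of $C$.*

The primal objective is strongly convex, so its error decays no faster.

## 4. Relations with Other Results

### 4.1. Existing Bounds for Cyclic Methods

The closest work is Sun and Ye (2021). Their lower bound also holds for every order, because their matrix is invariant under permutations. Xiao et al. (2019) use the same matrix for alternating directions. Wright and Lee (2020) observe that a single dominant eigenvalue usually makes cyclic descent slow. Theorem 1 proves such a statement for every order, since $\Gamma\ge\lambda_1/\lambda_2$.

Gladin and Ibodova (2026) give global upper bounds for a given SVM instance and order. They also give the exact one-pass factor when the Hessian is positive definite and the optimum is interior. These quantities depend on the triangular part of the Hessian, so they leave open whether another order is better.

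The upper bounds of Oswald (1994) and Oswald and Zhou (2017) grow with $\lambda_1^2$. Our result shows that they are nearly attained on all whitened data with $m\gg n\log m$. Indeed, suppose the unit-length support vectors satisfy $\sum_Fx_ix_i^T=(m/n)I$. For fixed $C$, (5) and Lemma 3 in the appendix give $T(\sigma)=O(L^2m^2/n^2)$. By (6), all orders are then within a factor $O(L^2)$ of one another.

### 4.2. Origins of the Techniques

Lemma 2 and its proof are a finite-dimensional adaptation of the Livšic–Krein theory of Volterra operators (Gohberg & Krein, 1970). There, the trace of one Hermitian component controls the eigenvalues of the other. We pass from $K$ to the eigenvalues of $W$ by the Schur-form argument of Kahan (1975). Lemma 3 is the standard dyadic truncation bound used by Oswald (1994).

Identity (5) is the classical calculation behind the Ostrowski–Reich theorem. The identification of bounded variables in Lemma 1 is also standard; compare Theorem 2 of Hsieh et al. (2008). The labels in Theorem 5 are chosen by an argument of Bang (1951).

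## 5. Examples

We give two families on which Theorem 1 is sharp. The first consists of $n$ orthogonal copies of the example of Sun and Ye.

**Theorem 4** *Let $z_1,\dots,z_l$ consist of $s$ copies of each coordinate vector of $R^n$. Then L2-SVM is regular with $m=ns$. For fixed $C$ and every order,*

$$T(\sigma)\le\big(1+O(s^{-1/2})\big)\frac{C^2s^2}{\pi^2(1+2C)}.$$

Hence the constant in (6) is optimal. Among data with given $m$ and $n$, the known worst-case construction is asymptotically the best case. This family also shows that the threshold in Section 3.1 has the right order. If the groups are stored consecutively, then $p=m/n$ permits a fresh permutation of each group.

The second family shows that $\Gamma$ is the right function of the spectrum for any shape of eigenvalue decay.

**Theorem 5** *Let $n=2^J$ with $J\ge1$. Let $b_1\ge\dots\ge b_n\ge0$ have mean one and be constant on each range $2^{j-1}<i\le2^j$. There is a regular L2-SVM problem with $C=1/2$ and $m=l=2n$ unit-length instances such that $A$ has the eigenvalues $2+b_1,\dots,2+b_n,1,\dots,1$, and some order satisfies*

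$$T(\sigma)\le2+J^2\Gamma^2.$$

Here $\kappa=2$. With Theorem 1, the best rate over all unit-length data and all orders with this spectrum is therefore $\Gamma^2$, up to logarithmic factors.

In particular, $\Gamma$ cannot be replaced by $\lambda_1/\lambda_m$. If $b_i$ is proportional to $2^{-0.9\lceil\log_2i\rceil}$, then $\lambda_1$ is of order $n^{0.9}$. However, $\Gamma=O(1)$, and the order above has $T(\sigma)=O(\log^2n)$.

## 6. Discussion and Conclusions

The dual of regularized least squares is (1) without constraints. There Theorems 1 and 2 hold with $m=l$ and need no regularity assumption. Theorem 1 also applies to fixed-scan Gibbs sampling of a Gaussian with precision $A$, whose rate is the spectral radius of $G$ (Roberts & Sahu, 1997).

Our results have two limits. For regular L1-SVM we have $m\le n$, so Theorem 1 applies but Corollary 1 has no analogue. Also, Theorem 3 gives the asymptotic rate from zero, but not the accuracy at which that rate sets in. A fixed order may still produce a useful classifier early.

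In summary, when support vectors greatly outnumber features, a fixed order for L2-SVM costs a factor of order at least $(m/n)^2$, however the data are arranged.

## Appendix: Proofs

### A.1. Proof of Lemma 1

For L2-SVM, $A\succ0$, and $\delta\alpha_j^*=1-z_j^Tw^*$ for $j\in F$. Thus

$$w^*=\Big(\delta I+\sum_{j\in F}z_jz_j^T\Big)^{-1}\sum_{j\in F}z_j.$$

For $i\notin F$ we have $\nabla_if(\alpha^*)=z_i^Tw^*-1$. For each of the finitely many pairs $(F,i)$, this is a rational function of $\delta$ that tends to $-1$ as $\delta\to\infty$. It therefore has finitely many zeros.

Now let (1) be regular. All optima of a convex quadratic program have the same gradient, so they agree outside $F$. As $A\succ0$, the optimum is unique. The level sets are compact and shrink to $\alpha^*$. At $\alpha^*$, the untruncated value in (2) lies in $(0,U)$ for $i\in F$ and outside $[0,U]$ for $i\notin F$. Continuity gives $\Omega$. Runs enter $\Omega$ because they converge to an optimum (Hsieh et al., 2008, Theorem 1). ∎

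### A.2. Proof of Lemma 2

Let $Z=X+\iota Y$ with $X$ Hermitian and $Y\succ0$. Its eigenvalues lie in the open upper half-plane. Let $\phi(Z)$ be the sum of their arguments, each taken in $(0,\pi)$. This is a continuous branch of $\arg\det Z$. For $E\succeq0$ and $Z_t=Z+tE$,

$$\frac d{dt}\phi(Z_t)=\operatorname{Im}\operatorname{tr}(EZ_t^{-1})=-\operatorname{tr}\big(EZ_t^{-1}Y(Z_t^{-1})^*\big)\le0.$$

So $\phi(X+\iota Y)$ is nonincreasing in $X$ in the semidefinite order.

Suppose the lemma fails for an $m\times m$ matrix $B$. Then the compression of $\iota S(B)$ to $\ker B$ has at most $j-1$ eigenvalues in $[s,\infty)$. Hence $X=sI-\iota S(B)$ is positive definite on a subspace $V\subset\ker B$ of codimension at most $r+j-1$ in $\mathbb C^m$.

Let $P$ be the orthogonal projection onto $V^\perp$. By a Schur complement argument, $X\succeq\eta I-cP$ for a small $\eta>0$ and a large $c$. With $Y=B+\epsilon I$, monotonicity gives

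$$\phi(X+\iota Y)\le\phi(\eta I-cP+\iota Y)\le\pi(r+j-1)+m\arctan(\epsilon/\eta).$$

The second inequality holds because the middle matrix acts on $V$ as the scalar $\eta+\iota\epsilon$.

On the other hand, $X+\iota Y=(s+\iota\epsilon)I+\iota(B-S(B))$ is upper triangular, with diagonal entries $s+\iota(B_{ii}+\epsilon)$. Let $\epsilon\to0$ and use $\arctan x\ge x/(1+x)$ for $x\ge0$. We obtain

$$\frac{\operatorname{tr}B}{s+\max_iB_{ii}}\le\sum_i\arctan\frac{B_{ii}}s\le\pi(r+j-1),$$

which contradicts the assumption on $s$. ∎

### A.3. Proof of Theorem 1

**Lemma 3** *If $B$ is an $m\times m$ Hermitian matrix with $0\preceq B\preceq hI$, then $\|S(B)\|\le hL/2$.*

*Proof.* Halve the index range recursively, and group index pairs by the level at which they are separated. This writes $S(B)$ as a sum of $L$ block-diagonal matrices with nonzero blocks $\begin{pmatrix}0&-E^*\\E&0\end{pmatrix}$. Each $E$ is a submatrix of $B-\frac h2I$, so $\|E\|\le h/2$. ∎

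Assume $T_j>0$, so that

$$2\sqrt{\kappa T_j}=\Gamma_j/\pi-\kappa(L+2)>0.$$

Let $r$ attain $\Gamma_j$, put $h=\lambda_{r+1}$, and let $B$ be the positive part of $A-hI$. Then $B$ has rank at most $r$, and $0\preceq A-B\preceq hI$. Moreover,

$$\frac{\operatorname{tr}B}{r+j-1}\ge h(\Gamma_j-1),\qquad B_{ii}\le A_{ii}\le\kappa h.$$

As $\kappa\ge1$, Lemma 2 applies with $s=h(\Gamma_j/\pi-2\kappa)$. On the resulting subspace, $v^*Av\le h\|v\|^2$. Applying Lemma 3 to $A-B$ gives $v^*\iota Sv\ge(s-hL/2)\|v\|^2$ there. By the Courant–Fischer theorem, the $j$th largest eigenvalue $\beta_j$ of $\iota K$ satisfies

$$\beta_j\ge\frac{\Gamma_j}\pi-2\kappa-\frac L2\ge2\sqrt{\kappa T_j}+\frac{\kappa L}2.\tag{7}$$

Since $K$ is real and skew-symmetric, $-\iota K$ has the same spectrum as $\iota K$.

Next choose a unitary basis in which $W$ is lower triangular, with diagonal $\zeta_1,\dots,\zeta_m$. As $H$ is Hermitian and $K$ is skew-Hermitian, in this basis

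$$K=\iota\operatorname{diag}(\operatorname{Im}\zeta_i)+S(H),\qquad H_{ii}=\operatorname{Re}\zeta_i.$$

From $0\prec H\preceq\kappa I$ we get $0<\operatorname{Re}\zeta_i\le\kappa$ and $\|S(H)\|\le\kappa L/2$. By Weyl's inequality for $-\iota K$ and by (7), at least $j$ of the $\zeta_i$ have $\operatorname{Im}\zeta_i\ge2\sqrt{\kappa T_j}$. For these and their conjugates, (5) gives

$$\frac1{1-|t|^2}\ge\frac{(\operatorname{Im}\zeta_i)^2}{4\kappa}\ge T_j.\qquad∎$$

### A.4. Proof of Theorem 2

Let $\beta=\|K\|$. By (7), $\beta^2\ge4\kappa T_1$. There is a real invariant plane on which $K$ acts as $\beta$ times a rotation by a right angle. The orthogonal projection $P$ onto this plane commutes with $K$. Choose a local $\alpha^0$ with $u^0\ne0$ in the plane.

Consider a pass in an admissible order. Let $S'$ be its skew matrix, written in the original indexing. Then $S'-S$ is supported on the pairs whose relative order has changed.

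Suppose position $i$ moves to $i'$ and the pair $(i,j)$ is inverted. If $j>i$, then $i'-p\le i<j\le j'+p<i'+p$, and the case $j<i$ is symmetric. So $|j-i'|<p$. Each row and column of $\Delta^{-1/2}(S'-S)\Delta^{-1/2}$ thus has at most $2p$ nonzero entries, each of modulus at most 2. Its norm is at most $4p$.

Put $d=v-v^+$. Exact coordinate minimization gives $d^T\Delta d=\|u\|^2-\|u^+\|^2$. Equation (4) with $S'$ becomes

$$(K+I)u^+=(K-I)u+\xi,\qquad\xi=A^{-1/2}(\Delta+S'-S)d.$$

Since $\|A^{-1/2}\Delta^{1/2}\|^2\le\kappa$, we have

$$\|\xi\|\le\sqrt\kappa\,(1+4p)\big(\|u\|^2-\|u^+\|^2\big)^{1/2}.$$

On the plane, $K\pm I$ multiply lengths by $\sqrt{1+\beta^2}$. Applying $P$ therefore gives $\|Pu^+\|\ge\|Pu\|-\|\xi\|/\beta$.

Let $x=\|u^k\|/\|u^0\|\le1$ and $c=k\kappa(1+4p)^2/\beta^2$. Summing over $k$ passes and using the Cauchy–Schwarz inequality gives $1-x\le\sqrt{c(1-x^2)}$. Hence $1-x\le c(1+x)$, and

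$$1-x^2\le4c\le(1+4p)^2k/T_1.\qquad∎$$

### A.5. Proof of Theorem 3

Outside a null set, $\delta$ and the entries of the $z_i$ are algebraically independent over $\mathbb Q$. Let $\mathcal R$ be the $\mathbb Q$-algebra they generate. For unit vectors, write instead

$$z_i=\frac{(1-\|q_i\|^2,\ 2q_i)}{1+\|q_i\|^2},\qquad q_i\in R^{n-1}.$$

In that case take $\delta$ and the entries of the $q_i$ algebraically independent, and let $\mathcal R$ be generated by them and the numbers $1/(1+\|q_i\|^2)$.

In both cases $\mathcal R$ is a unique factorization domain. It has a homomorphism onto $\mathbb Q[\delta]$ that fixes $\delta$ and sends every $z_i$ to the first coordinate vector. We call this the *specialization*. Let $\mathbb K$ be the fraction field of $\mathcal R$. The problem is regular by A.1, because $\delta$ is transcendental over the field generated by the data.

*Step 1: irreducibility.* The first column of $A-M$ is zero, so

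$$\chi(t)=\det(tM+A-M)/t$$

lies in $\mathcal R[t]$. It has degree $m-1$ and leading coefficient $\det M$, and $\det(tI-G)=t\chi(t)/\det M$.

After specialization, $tM+A-M$ has $t(1+\delta)$ on the diagonal, $t$ below it and $1$ above it. Its determinant is

$$\frac{(t\delta)^m-t(t\delta+t-1)^m}{1-t}.$$

So $\chi$ specializes to

$$(t\delta)^{m-1}\big(\delta+1+\theta+\dots+\theta^{m-1}\big),\qquad\theta=\frac{t\delta+t-1}{t\delta},$$

which still has degree $m-1$ in $t$. The polynomial in parentheses is monic and linear in $\delta$, hence irreducible in $\mathbb Q(\delta)[\theta]$. An invertible fractional linear substitution that preserves the degree also preserves irreducibility. By Gauss's lemma, a factorization of $\chi$ over $\mathbb K$ would give one over $\mathcal R$, and this would specialize with the same degrees. So $\chi$ is irreducible over $\mathbb K$.

*Step 2: the error never vanishes.* By (2), all iterates from zero have entries in the ring $\mathcal R'$ obtained from $\mathcal R$ by inverting the $\bar Q_{ii}$. The specialization followed by $\delta\mapsto-m$ extends to $\mathcal R'$, since it sends $\bar Q_{ii}$ to $1-m\ne0$. It sends $\mathbf 1^TA$ to zero. If $\alpha_F^*$ had entries in $\mathcal R'$, then $\mathbf 1^TA\alpha_F^*=m$ would give $0=m$. Hence no iterate has $\alpha_F=\alpha_F^*$.

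*Step 3: every root appears.* Let $v\in\mathbb K^m\setminus\{0\}$ be the error after a pass that began at a local point. It lies in the range of $G$, so $\chi(G)v=0$ by the Cayley–Hamilton theorem. By irreducibility, $v,Gv,\dots,G^{m-2}v$ are linearly independent. The last updated coordinate has zero gradient, so these vectors span the hyperplane $\{g:(Ag)_m=0\}$.

Suppose $w^k=w^*$ from this pass on. Then $Q_{FF}$ vanishes on the hyperplane, so $\delta g_m=(Ag)_m=0$ there. The last row of $A$ is then a multiple of the last coordinate vector. This is impossible, because $A_{m1}$ specializes to 1.

So some coordinate of $w^k-w^*$ is a nonzero sequence in $\mathbb K$ satisfying the linear recurrence $\chi$. Its minimal polynomial is $\chi$, whose roots are simple. It is therefore a combination of the $k$th powers of all these roots, with nonzero coefficients. This gives $\limsup\|w^k-w^*\|^{2/k}\ge\mu(\sigma)$. Finally, $f(\alpha^k)-f^*\ge\|w^k-w^*\|^2/2$, and the definition of $\mu(\sigma)$ gives both equalities. ∎

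### A.6. Proof of Theorem 4

We have $\alpha^*=\mathbf 1/(s+\delta)>0$. The groups do not interact, and all orders within a group are equivalent. After scaling, it suffices to consider the $s\times s$ matrix $A=I+q\mathbf 1\mathbf 1^T$ with $q=2C$. Here $\Delta=\kappa I$ and $\kappa=1+q$.

The matrix $E_{ij}=\operatorname{sign}(i-j)-2(i-j)/s$ is circulant. Its eigenvalues are $0$ and $\iota\cot(\pi j/s)$ for $1\le j<s$, so $\|E\|\le s/\pi$. With $\theta_i=i/s$, we have

$$S=q\,(E+2\theta\mathbf 1^T-2\cdot\mathbf 1\theta^T).$$

Let $v$ be a unit vector, and put $a=v^*Av=1+q|\mathbf 1^Tv|^2\in[1,1+qs]$. As $\|\theta\|\le\sqrt s$, we get $|v^*Sv|\le qs/\pi+4\sqrt{qsa}$. By (5),

$$T(\sigma)\le\frac{(qs/\pi+4\sqrt{qs})^2+O(s)}{4\kappa}.\qquad∎$$

### A.7. Proof of Theorem 5

*The data.* For $0\le j\le J$, split $\{1,\dots,n\}$ into $2^j$ equal consecutive blocks. Let $P_j$ be the orthogonal projection onto vectors that are constant on these blocks. Put $c_j=b_{2^j}-b_{2^{j+1}}$ for $j<J$, and $c_J=b_n$. Then $B=\sum_jc_jP_j$ has eigenvalues $b_i$. Its diagonal is constant, hence equal to one.

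Take as instances the rows of $B^{1/2}$ followed by the rows of $I_n$, and use this order. Their Gram matrix plus the identity is

$$A_0=I+\begin{pmatrix}B&B^{1/2}\\B^{1/2}&I\end{pmatrix},$$

which has the stated spectrum.

Choose $y\in\{\pm1\}^{2n}$ to maximize $y^TA_0^{-1}y$. Comparison with a single sign flip gives $y_i(A_0^{-1}y)_i\ge(A_0^{-1})_{ii}>0$. So $\bar Q^{-1}\mathbf 1>0$, and every instance is a support vector. The labels change $G$ only by a diagonal similarity, so we may work with $A_0$.

*The skew part.* Write $S(B)=\sum_{j<J}S_j$, where $S_j$ keeps the pairs that share a block at level $j$ but not at level $j+1$. All these entries of $B$ equal $\sum_{i\le j}c_i2^i/n$. With $r=2^j$, it follows that

$$S_j=P_{j+1}S_jP_{j+1},\qquad\|S_j\|=\frac1{2r}\sum_{i\le j}c_i2^i\le\frac{b_1+\dots+b_r}{2r}\le\Gamma\,(1+b_{r+1}).$$

Since $I+B\succeq(1+b_{r+1})P_{j+1}$, we obtain

$$|g^*S(B)g|\le J\Gamma\,g^*(I+B)g,\quad\forall g\in\mathbb C^n.\tag{8}$$

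*The eigenvalues.* Let $v=(v_1,v_2)$ be a unit eigenvector of $G$ with eigenvalue $t\neq0$. The last $n$ instances are orthogonal, so all their gradient components vanish after a pass. As $v$ lies in the range of $G$, this gives $B^{1/2}v_1=-2v_2$. Therefore

$$a=v^*A_0v=1+\|v_2\|^2\in[1,2],\qquad v_1^*(I+B)v_1=1+3\|v_2\|^2\le2a.$$

Also $v_2^*B^{1/2}v_1$ is real, so $v^*S(A_0)v=v_1^*S(B)v_1$. By (5), (8) and $\Delta=2I$,

$$\frac1{1-|t|^2}\le\frac{(a+2)^2+4a^2J^2\Gamma^2}{8a}\le2+J^2\Gamma^2.\qquad∎$$
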